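\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\LEQ}{\mathsf{LEQ}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\LLit}{\mathsf{Lit}^{\mathrm{loc}}_\rho}
\newcommand{\Wit}{\mathsf{Wit}_\rho}
\newcommand{\RVC}{\VC(\mathcal{L}_\rho(\C))}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\key}{\mathrm{key}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Many Local Queries Does Robust Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

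\begin{document}
\maketitle

\begin{abstract}
Gourdeau et al.\ (2022) showed that local equivalence queries make distribution-free learning possible under the exact-in-the-ball robust risk. Their learner makes $m\cdot L$ queries, where $L$ is the Littlestone dimension and the sample size $m$ grows with the VC dimension of the robust loss. They asked for lower bounds, and for the trade-off between examples and queries as the perturbation radius varies. We answer both questions. For classes of VC dimension $d\geq3$ whose restriction to any one ball has Littlestone dimension at most $\ell$, the optimal number of examples and the optimal expected number of queries are
\[
m=\Theta\Big(\frac{d+\log(1/\delta)}{\epsilon}\Big)
\qquad\text{and}\qquad
\Theta\Big(m+\min\Big\{L,\ d\,\ell\log\frac1\epsilon\Big\}\Big).
\]
One learner attains both bounds, even when $L$ is infinite. To show that the factor $\log(1/\epsilon)$ is necessary, we construct a class of VC dimension at most three on which the oracle can stall the learner by secret sharing. We finish by determining the optimal dependence of both resources on the radius on the boolean hypercube.
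\end{abstract}

\section{Introduction}

In an evasion attack, an adversary moves a test point by a distance of at most $\rho$ before it is classified. Under the \emph{exact-in-the-ball} notion of robustness \citep{diochnos2018,gourdeau2019}, the attack succeeds if it reaches a point where the hypothesis and the target differ. Random examples may say nothing about the labels of such points, and distribution-free learning from examples alone is in general impossible \citep{gourdeau2019}.

\citet{gourdeau2022} therefore introduced the \emph{local equivalence query} ($\LEQ$), a version of the equivalence query of \citet{angluin1987} that is confined to a ball around a training point. They proved that queries of radius smaller than $\rho$ do not suffice. For queries of radius $\rho$, their main positive result (Theorem~7 of the arXiv version) is that a class $\C$ can be robustly learned with
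\begin{equation}\label{eq:old}
m=O\Big(\frac{\RVC\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big)\ \text{ examples and }\ m\cdot\Lit(\C)\ \text{ queries}.
\end{equation}
Here $\Lit(\C)$ is the Littlestone dimension and $\RVC$ is the VC dimension of the robust loss. Neither is bounded in terms of the VC dimension of $\C$. This paper replaces \eqref{eq:old} with upper and lower bounds that match.

\subsection{Our Contributions}

The results are stated formally in Theorems~\ref{thm:main} and~\ref{thm:cube}. Like \eqref{eq:old}, they are information-theoretic: hypotheses may be improper and running time is not restricted.

\paragraph*{Optimal Upper Bounds.}
We show that $m=O((d+\log(1/\delta))/\epsilon)$ examples suffice, where $d$ may be taken to be the smaller of $\VC(\C)$ and $\RVC$. A short argument then lowers the number of queries from $m\cdot\Lit(\C)$ to $m+\Lit(\C)$. Thus, up to constants, our bounds are no larger than \eqref{eq:old} for any class. Moreover, $\Lit(\C)$ need not be finite. If $\C$ has Littlestone dimension at most $\ell$ on each single ball, then $O(m+d\ell\log(1/\epsilon))$ queries suffice in expectation. This covers, for instance, halfspaces on the lattice $\mathbb{Z}^n$, where the query bound in \eqref{eq:old} is infinite.

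\paragraph*{Matching Lower Bounds.}
Every term above is necessary, and neither resource can be saved by using more of the other. The main technical step is the lower bound $\Omega(d\ell\log(1/\epsilon))$. In our construction, there is one ball that reveals the whole target and can be learned with $\ell+1$ queries. Nevertheless, the learner has to search for that ball, and a constant fraction of the $\Theta(\log(1/\epsilon))$ steps of the search cost $\Omega(\ell)$ queries each. This answers the second open question of \citet{gourdeau2022}.

\paragraph*{The Role of the Radius.}
For classes on $\cube$ of VC dimension $d\leq2^{n/2}$ and Littlestone dimension $L$, and for constant $\delta$, we show that the optimal numbers of examples and queries at each radius $1\leq\rho<n$ are
\[
\Theta\Big(\frac{\min\{d,2^{n-\rho}\}}{\epsilon}\Big)
\qquad\text{and}\qquad
\Theta\Big(\min\Big\{\frac d\epsilon,2^{n-\rho}\Big\}+\min\Big\{L,\ d\rho\log\frac{en}{\rho}\Big\}\Big).
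\]
This answers their first open question in the worst case over classes.

\subsection{Related Work}

\paragraph*{Robust Learning with Queries.}
The closest works are \citet{gourdeau2022} and the thesis of \citet{gourdeau2023}. The former already obtains an additive query bound for conjunctions. The latter adds lower bounds on the expected number of queries that are linear in a locally restricted Littlestone dimension. \citet{montasser2021} study the analogous attack oracle for the constant-in-the-ball risk, and \citet{montasser2026} improves their query bound. In that model the perturbation sets are unknown, whereas our learner knows the metric.

\paragraph*{Sample Complexity of Robust Learning.}
For the constant-in-the-ball risk, \citet{montasser2019} proved that VC classes are learnable. \citet{montasser2026} and \citet{hanneke2026} recently obtained the optimal rate by bagging. Our voting rule is the binomial bagging of Hanneke and Shaeiri, and the proof of Lemma~\ref{lem:loo} follows their counting argument. The bound in terms of $\VC(\C)$ alone is a direct adaptation of their work. We combine their argument with the disambiguation method of \citet{alon2021} to obtain a bound in terms of a smaller parameter, which depends on $\rho$. As in both bagging papers, the passage to high probability is that of \citet{adenali2023}.

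\paragraph*{Combinatorial Tools.}
The term $2^{n-\rho}$ comes from a theorem of \citet{alon2024} on Hamming balls. Our lower bound iterates the threshold-two secret sharing scheme of \citet{shamir1979}. Algebraic dependencies through which two positive examples determine other labels are also used to keep the VC dimension small by \citet{stemmer2026}, in the context of private learning.

\section{Problem Set-Up}

Let $\X$ be a metric space, let $B_\rho(x)$ be the closed ball of radius $\rho$ around $x$, and let $\C\subseteq\{0,1\}^\X$ be nonempty. We write $\C|_W$ for the restriction of $\C$ to $W$, and $\log$ for the binary logarithm. For uncountable $\X$ we make the usual assumption that the events considered are measurable. The robust loss of $h$ against the target $c$ at $x$ is $1$ if $h$ and $c$ differ somewhere in $B_\rho(x)$, and $0$ otherwise. Its expectation for $x\sim D$ is the robust risk $\risk^D_\rho(h,c)$. The class $\mathcal{L}_\rho(\C)$ consists of these loss functions for $c,h\in\C$.

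The learner draws independent examples $(x,c(x))$ with $x\sim D$. It may then submit pairs $(x,h)$ to the $\LEQ$ oracle, where $x$ is a sample point and $h:\X\to\{0,1\}$. The oracle confirms that $h=c$ on $B_\rho(x)$, or returns a point of the ball where they differ. Any such point may be returned, so the choice may depend on the earlier queries.

An \emph{$(\epsilon,\delta)$-learner} outputs $h$ with $\risk_\rho^D(h,c)\leq\epsilon$ with probability at least $1-\delta$, for every $c\in\C$, every $D$ and every oracle. It may be randomized. Its \emph{sample complexity} is the largest number of examples it draws. Its \emph{query complexity} is its expected number of queries, in the worst case over $c$, $D$ and the oracle.

\begin{definition}[Local Littlestone Dimension]
$\LLit(\C)=\sup_{x\in\X}\Lit(\C|_{B_\rho(x)})$.
\end{definition}

The next parameter is similar in spirit to the robust shattering dimension of \citet{montasser2019}.

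\begin{definition}[Witness Dimension]\label{def:wit}
$\Wit(\C)$ is the supremum of the integers $k$ for which there are $c\in\C$, points $x_1,\dots,x_k$ and witnesses $z_i\in B_\rho(x_i)$ with the following property. For every $J\subseteq[k]$, some concept in $\C$ agrees with $c$ on all of $B_\rho(x_i)$ for each $i\in J$, and differs from $c$ at $z_i$ for each $i\notin J$.
\end{definition}

\begin{lemma}\label{lem:wit}
$\Wit(\C)\leq\min\{\VC(\C),\RVC\}$. On $\cube$ with the Hamming distance and an integer $\rho<n$, we also have $\Wit(\C)\leq2^{n-\rho}$.
\end{lemma}
\begin{proof}
Taking $J=[k]\setminus\{i\}$ shows that $z_i\notin B_\rho(x_j)$ for $j\neq i$. Hence the $z_i$ are distinct, and so are the $x_i$. The former are shattered by $\C$ and the latter by $\mathcal{L}_\rho(\C)$. The last claim follows from Theorem~\ref{thm:ajs} in the appendix.
\end{proof}

We can now state the main theorem. All constants hidden in asymptotic notation are universal.

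\begin{theorem}\label{thm:main}
Let $d,\ell\geq1$ be integers, let $L$ be a positive integer or $\infty$, and put
\[
m^*=\frac{d+\log(1/\delta)}{\epsilon},\qquad q^*=m^*+\min\Big\{L,\ d\,\ell\log\frac1\epsilon\Big\}.
\]
\begin{enumerate}[(i)]
\item Let $\epsilon,\delta\leq1/2$. Every class with $\Wit(\C)\leq d$, $\LLit(\C)\leq\ell$ and $\Lit(\C)\leq L$ has an $(\epsilon,\delta)$-learner with sample complexity $O(m^*)$ and query complexity $O(q^*)$. It also has one that draws $m=O(m^*)$ examples and never makes more than $m+L$ queries.
\item Let $d\geq3$, $L\geq\max\{d,\ell\}$, $\epsilon\leq4^{-7}$ and $\delta\leq1/100$. Fix an integer $\rho\geq1$, and let $n$ be sufficiently large. Among the classes on $\cube$ with $\VC(\C)\leq d$, $\LLit(\C)\leq\ell$ and $\Lit(\C)\leq L$, there is one on which every $(\epsilon,\delta)$-learner has sample complexity $\Omega(m^*)$, and one on which every $(\epsilon,\delta)$-learner has query complexity $\Omega(q^*)$.
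\end{enumerate}
\end{theorem}

\section{Optimal Robust Learning with Local Equivalence Queries}

In this section, we prove Theorem~\ref{thm:main}(i). Section~\ref{sec:sample} builds a hypothesis from the values of the target on the sample balls. Section~\ref{sec:query} shows how to obtain these values with few queries. Throughout, $\Wit(\C)\leq d$ and the target $c$ is fixed.

\subsection{Sample Complexity Bounds Using Bagging}\label{sec:sample}

Fix a well-ordering of $\C$. For $S=(x_1,\dots,x_t)$ and $J\subseteq[t]$, let $c_J$ be the first concept that agrees with $c$ on $\bigcup_{i\in J}B_\rho(x_i)$. Let $h_S$ be the pointwise majority of the $2^t$ concepts $c_J$, with ties resolved to $0$. Then $h_S$ does not depend on the order of $S$, and it depends on $c$ only through the labels in the balls around $S$. Let $S^{-i}$ be $S$ without its $i$th entry.

\begin{lemma}\label{lem:loo}
There is a number $K=O(d)$ such that, for every $S$, at most $K$ indices $i$ have the property that $h_{S^{-i}}$ differs from $c$ somewhere in $B_\rho(x_i)$.
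\end{lemma}
\begin{proof}
Let $E$ be the set of these indices, and suppose that $k=|E|\geq1$. For $i\in E$, choose $z_i\in B_\rho(x_i)$ at which $h_{S^{-i}}$ errs. Each $J\subseteq[t]$ defines a partial function on $E$:
\[
f_J(i)=\begin{cases}0&\text{if $c_J=c$ on $B_\rho(x_i)$,}\\1&\text{if $c_J(z_i)\neq c(z_i)$,}\\ \text{undefined}&\text{otherwise.}\end{cases}
\]
By Definition~\ref{def:wit}, these functions shatter no set of more than $d$ indices. By Lemma~\ref{lem:disamb}, every $f_J$ extends to a member of a set $G\subseteq\{0,1\}^E$ with $|G|\leq\binom{k}{\leq M}$, where $M=\log\binom{k}{\leq d}$.

Draw $J$ uniformly. Given $i\notin J$, the concept $c_J$ is a uniformly chosen voter of $h_{S^{-i}}$, so $\Pr(f_J(i)=1)\geq1/4$ for each $i\in E$. It follows that $f_J$ has at least $k/8$ ones with probability at least $1/8$. On the other hand, $f_J$ vanishes on $J\cap E$. A fixed $g\in G$ with at least $k/8$ ones therefore extends $f_J$ with probability at most $2^{-k/8}$. Thus
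\[
2^{k/8-3}\leq|G|.
\]
Let $H$ be the binary entropy function, and fix constants $\gamma,\gamma'\in(0,1/2)$ with $H(\gamma)\leq1/16$ and $H(\gamma')\leq\gamma$. If $d\leq\gamma'k$, then $M\leq H(\gamma')k\leq\gamma k$ and $|G|\leq2^{k/16}$, which forces $k\leq48$. So $K=\max\{48,d/\gamma'\}$ suffices.
\end{proof}

Now draw $x_1,\dots,x_m\sim D$, where $m$ is even. Put $h_t=h_{(x_1,\dots,x_{t-1})}$, and let $\xi_t$ be the robust loss of $h_t$ at $x_t$. Condition on the multiset $\{x_1,\dots,x_t\}$ and on $x_{t+1},\dots,x_m$. This determines $\xi_{t+1},\dots,\xi_m$ and leaves $x_t$ uniform in the multiset. Lemma~\ref{lem:loo} then gives
\begin{equation}\label{eq:back}
\Pr(\xi_t=1\mid\xi_{t+1},\dots,\xi_m)\leq K/t.
\end{equation}
Let $\hat h$ be the pointwise majority of the $h_t$ with $m/2<t\leq m$. The next argument is due to \citet{adenali2023}; we give it for completeness.

\begin{lemma}\label{lem:hp}
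With probability at least $1-\delta$, we have $\risk^D_\rho(\hat h,c)\leq16(K+\ln(2/\delta))/m$.
\end{lemma}
\begin{proof}
Let $R_t=\risk_\rho^D(h_t,c)$, and let all sums range over $m/2<t\leq m$. By \eqref{eq:back}, $\E\exp(\sum\xi_t)\leq(1+4K/m)^{m/2}\leq e^{2K}$. Also $\E[e^{-\xi_t}\mid x_1,\dots,x_{t-1}]\leq e^{-R_t/2}$, so $\E\exp(\sum(R_t/2-\xi_t))\leq1$. Two applications of Markov's inequality give $\sum R_t\leq4(K+\ln(2/\delta))$ with probability at least $1-\delta$. If $\hat h$ errs at a point of $B_\rho(x)$, then so do at least $m/4$ of its voters. Hence $\risk_\rho^D(\hat h,c)\leq(4/m)\sum R_t$.
\end{proof}

\subsection{Query Complexity Bounds}\label{sec:query}

Once the oracle confirms a hypothesis on a ball, the target is known on that ball, and there is no need to return to it.

\begin{lemma}\label{lem:query}
Let $W=\bigcup_{t\leq m}B_\rho(x_t)$.
\begin{enumerate}[(a)]
\item For any $x_1,\dots,x_m$, we can determine $c|_W$ with at most $m+\Lit(\C|_W)$ queries.
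\item If $\LLit(\C)\leq\ell$, we can determine $c|_W$ with at most $m+(\ell+1)\sum_{t\leq m}\xi_t$ queries. For an i.i.d.\ sample, this bound has expectation $m+O(d\ell\log(2+m/d))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), run one copy of the Standard Optimal Algorithm (SOA) for $\C|_W$. Query its current hypothesis at $x_t$, pass each counterexample to it, and move to $x_{t+1}$ after a confirmation. There are $m$ confirmations and at most $\Lit(\C|_W)$ counterexamples.

For (b), again treat the balls in order. On reaching $x_t$ we know $c$ on the earlier balls, so we can form $h_t$ and query it at $x_t$. If it is not confirmed, that is, if $\xi_t=1$, run a new copy of the SOA for $\C|_{B_\rho(x_t)}$. This determines $c$ on the ball within $\ell+1$ more queries. By \eqref{eq:back}, $\E\sum_t\xi_t\leq\sum_{t\leq m}\min\{1,K/t\}=O(d\log(2+m/d))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
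Lemmas~\ref{lem:hp} and~\ref{lem:query}(a) give a learner with $m=O(m^*)$ examples and at most $m+L$ queries. It remains to give one with $O(m^*)$ examples and query complexity $O(m^*+d\ell\log(1/\epsilon))$, as we can then use whichever has the smaller bound.

A \emph{trial} takes $O(d/\epsilon)$ new examples and computes $\hat h$ using Lemma~\ref{lem:query}(b). By Lemma~\ref{lem:hp}, we can arrange that its robust risk is at most $\epsilon/4$ with probability at least $1-e^{-d}$. Set aside examples for $T=\lceil\ln(2/\delta)/d\rceil$ trials, and one validation sample of size $v=\lceil(12/\epsilon)\ln(2T/\delta)\rceil$. The total is $O(m^*)$. Run the trials in turn. After each one, query its hypothesis once at every validation point, and output it if there are at most $\epsilon v/2$ counterexamples. If all are rejected, output anything.

The $T$ hypotheses are functions of $c$ and their own samples, whether or not the trials are run. They are therefore independent of each other and of the validation sample. By Chernoff's bounds, a hypothesis of risk at most $\epsilon/4$ is rejected with probability at most $e^{-\epsilon v/12}\leq\delta/(2T)$. The same bound holds for accepting one of risk greater than $\epsilon$. The learner thus fails with probability at most $\delta/2+e^{-dT}\leq\delta$.

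Trial $j$ is run with probability at most $e^{-d(j-1)}+\delta/2$, and these probabilities sum to $O(1)$. Whether it is run is independent of its own sample. The expected number of queries is therefore $O(d/\epsilon+d\ell\log(1/\epsilon)+v)$, as required.
\end{proof}

\section{Lower Bounds for Local Equivalence Queries}

In this section, we prove Theorem~\ref{thm:main}(ii). The constructions share one format. A \emph{cell system} in $\cube$ consists of centres $x_1,\dots,x_N$ and nonempty cells $Z_i\subseteq B_\rho(x_i)\setminus\{x_i\}$ such that $Z_i\cap B_\rho(x_j)=\emptyset$ for $j\neq i$. All our concepts vanish outside the cells, and all our distributions are supported on the centres. Every example therefore has label $0$ and carries no information about the target. We say that the oracle answers \emph{canonically} if it returns the first counterexample in a fixed order, and confirms when there is none.

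For any $\rho\geq1$, any prescribed number of cells of any prescribed sizes can be realized for large $n$. Take centres at pairwise distance greater than $2\rho+2$, and let $Z_i$ consist of neighbours of $x_i$. In this \emph{separated} system, every ball of radius $\rho$ meets at most one cell. Thus $\LLit(\C)=\max_i\Lit(\C|_{Z_i})$.

\subsection{Three Basic Lower Bounds}

\begin{lemma}\label{lem:basic}
Let $\epsilon,\delta\leq1/100$, and let $d,r\geq1$ be integers.
\begin{enumerate}[(a)]
\item Any system of $N\geq2$ cells supports a class with $\Lit(\C)\leq d$ that requires sample complexity $\Omega((\min\{d,N\}+\log(1/\delta))/\epsilon)$ and query complexity $\Omega(\min\{d/\epsilon,N\})$.
\item Any system with sufficiently many sufficiently large cells supports a class with $\Lit(\C)=1$ that requires query complexity $\Omega(\log(1/\delta)/\epsilon)$.
\item Any system with $d$ cells of size at least $2^r$, or one cell of size at least $d2^r$, supports a class with $\VC(\C)\leq d$ and $\Lit(\C)\leq dr$ that requires query complexity at least $dr/4$.
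\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose one point $z_i$ in each cell, and let $\C$ consist of the sets of at most $d$ of these points. Its VC and Littlestone dimensions equal $k=\min\{d,N\}$. Given a standard example $(z_i,c(z_i))$, we can simulate the example $(x_i,0)$ and all queries at $x_i$. A robust learner therefore yields a standard PAC learner on $\{z_1,\dots,z_N\}$, and the sample bound follows from Theorem~\ref{thm:pac}.

For the query bound, form $k$ disjoint blocks of $b=\min\{\lfloor N/k\rfloor,\lfloor1/(8\epsilon)\rfloor\}$ cells, and let $D$ be uniform on their centres. Independently, each block has no positive point with probability $1/2$, and otherwise has one uniformly chosen positive $z_i$. The oracle answers canonically. Consider one block, and fix the sample, the learner's coins and the other blocks. If the learner queries at least $b/2$ of the block's centres when the block is empty, then its expected number of queries there is at least $b/4$. Otherwise, with probability more than $1/4$, the block contains a positive point but the run is the same as for the empty block. The common output then errs on the block with probability at least $1/4$. In both cases,
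\[
\Pr(\text{the output errs on the block})+\E[\text{queries to the block}]/b\geq1/4.
\]
The expected number of blocks with an error is at most $\epsilon kb+\delta k\leq3k/16$. Summing over blocks gives at least $kb/16=\Omega(\min\{d/\epsilon,N\})$ queries in expectation.

(b) Let cell $i$ contain a point $(A,i)$ for each $A\subseteq[N]$ with $i\in A$. Let $c_A$ be the indicator of $\{(A,i):i\in A\}$. The supports are disjoint, so the Littlestone dimension is $1$. Let $D$ be uniform on the centres, and let the oracle answer canonically. Suppose the query complexity is $Q\leq\ln(1/\delta)/\epsilon$, as otherwise we are done. For the target $c_\emptyset$, with probability at least $1/4$ the learner makes at most $2Q$ queries and its output vanishes on all but $\epsilon N$ cells. Let $A$ contain each index independently with probability $4\epsilon$. Given such a run, $A$ avoids the queried centres with probability at least $(1-4\epsilon)^{2Q}\geq e^{-16\epsilon Q}$. Given this too, $|A|>2\epsilon N$ with probability at least $1/2$, provided $N$ is large in terms of $\epsilon$ and $\delta$. The learner then has the same run on $c_A$, and fails. Hence $\delta\geq e^{-16\epsilon Q}/8$, which gives the claim.

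(c) Take $d$ disjoint ordered sets of $2^r-1$ points, either one in each of $d$ cells or all in one cell. Let $D$ be uniform on the centres of these cells. A concept is a threshold function on each set, so $\VC(\C)\leq d$ and $|\C|=2^{dr}$. For a uniformly random target, binary search on each set exposes $r$ independent fair bits. On a query $(x_i,h)$, the oracle continues the searches in cell $i$, one point at a time, until it meets a point where $h$ errs, and returns that point. If the searches finish first, it answers canonically, which uses only exposed bits. Each exposed bit ends the current query with probability $1/2$. So the expected number of queries is at least half the expected number of exposed bits. The output errs on an unfinished cell with conditional probability at least $1/2$, and its expected risk is at most $\epsilon+\delta\leq1/4$. In expectation, at least half of the cells are therefore finished, and at least $dr/2$ bits are exposed.
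\end{proof}

\begin{remark}
The class in (b) has $\VC(\C)=\Lit(\C)=1$ and $\RVC\geq N$. Both bounds in \eqref{eq:old} can thus exceed those of Theorem~\ref{thm:main} by an arbitrarily large factor.
\end{remark}

\subsection{The Logarithmic Factor is Necessary}

\begin{theorem}\label{thm:stall}
Let $g,s\geq1$ and $t\geq6$ be integers. Any system of $g4^t$ sufficiently large cells supports a class $\C$ with
\[
\VC(\C)\leq3g,\qquad\Lit(\C)\leq4gst,\qquad\max_i\Lit(\C|_{Z_i})\leq16s,
\]
such that every $(\epsilon,\delta)$-learner with $\epsilon\leq4^{-t-1}$ and $\delta\leq1/100$ has query complexity at least $gst/8$.
\end{theorem}

The class is a product of $g$ copies of one gadget. In the gadget, the learner searches for a hidden cell, one digit at a time. Each digit is protected by a secret, which the oracle releases in $s$ shares. Independent secrets for different cells would make the VC dimension large. Instead, the shares depend on the sequence of cells queried so far, and the shares for any two diverging sequences determine the secret. This keeps the VC dimension small, while the learner only ever sees one sequence.

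\paragraph*{Keys.}
Index the cells of one gadget by $I=\{0,1,2,3\}^t$, and let $\lcp(i,y)$ be the length of the longest common prefix of $i,y\in I$. Fix a prime $p>\max\{4^t,32(gst+1)\}$, and identify $I$ with a subset of the field $\F=\F_p$.

A \emph{secret} is a vector $w\in\F^{2^s}$. Put $\beta_0=w$ and, for $k=1,\dots,s$, split $\beta_{k-1}=(\alpha_k,\beta_k)$ into two halves of length $2^{s-k}$. A \emph{history} is a sequence $\sigma=(i_1,\dots,i_k)\in I^k$ with $0\leq k\leq s$. Two histories are \emph{incomparable} if neither is a prefix of the other. The key of $\sigma$ is the sequence of \emph{shares}
\[
\key_w(\sigma)=(\alpha_1+i_1\beta_1,\ \dots,\ \alpha_k+i_k\beta_k).
\]

\begin{lemma}\label{lem:key}
(a) Two incomparable histories and their keys determine $w$.
(b) Let $w$ be uniform, and let each $i_k$ be a function of the first $k-1$ shares. Then the $k$th share is uniform given the earlier ones.
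\end{lemma}
\begin{proof}
(a) Let $k$ be the first position where the histories differ. The two $k$th shares determine $\alpha_k$ and $\beta_k$, and hence $\beta_{k-1}$. If $k>1$, share $k-1$ then gives $\alpha_{k-1}$ and hence $\beta_{k-2}$. Continue down to $\beta_0$.

(b) Suppose inductively that $\beta_{k-1}$ is uniform given the first $k-1$ shares. These shares fix $i_k$, and the map $(\alpha_k,\beta_k)\mapsto(\alpha_k+i_k\beta_k,\beta_k)$ is a bijection. So the $k$th share and $\beta_k$ are conditionally uniform and independent.
\end{proof}

\paragraph*{The Gadget.}
A \emph{point} is a tuple $z=(j,\sigma,v,u)$. Here $j\in\{0,\dots,t-1\}$ is its \emph{phase}, $\sigma$ is a nonempty history, $v$ is a list of $j$ secrets, and $u\in\prod_{k\leq|\sigma|}\F^{2^{s-k}}$. The point is placed in the cell $i$ given by the last entry of $\sigma$. Its \emph{count} $r$ is the number of occurrences of $i$ in $\sigma$. For $1\leq r\leq s$, let $a(r)$ be the least integer with $r2^{a(r)}>4s$. Note that $a$ is nonincreasing and $a(r)\geq3$.

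Let $\mathbf w=(w_0,\dots,w_{t-1})$ be a list of secrets and let $y\in I$. We say that
\begin{itemize}
\item $z$ \emph{matches} $\mathbf w$ if $v=(w_0,\dots,w_{j-1})$ and $u=\key_{w_j}(\sigma)$;
\item $z$ is \emph{allowed} by $y$ if $j\leq\lcp(i,y)<j+a(r)$. The second inequality is equivalent to $r\leq4s\cdot2^{j-\lcp(i,y)}$.
\end{itemize}
The concept $c_{\mathbf w,y}$ is positive exactly on the points that match $\mathbf w$ and are allowed by $y$. The gadget $\mathcal G$ is the class of all such concepts.

The following is immediate from the definitions and Lemma~\ref{lem:key}(a).

\begin{quote}
$(*)$ Let $P$ be a nonempty set of phase-$j$ points that match both $\mathbf w$ and $\mathbf w'$, and let $z$ match $\mathbf w$. If $z$ has phase less than $j$, then it matches $\mathbf w'$. If $z$ has phase $j$, then it matches $\mathbf w'$ provided that its history is a prefix of a history in $P$, or that $P$ contains two incomparable histories.
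\end{quote}

\begin{lemma}\label{lem:dims}
$\VC(\mathcal G)\leq3$, $\Lit(\mathcal G)\leq4st$, and $\Lit(\mathcal G|_{Z_i})\leq16s$ for every $i\in I$.
\end{lemma}
\begin{proof}
\emph{VC dimension.} Suppose that a set $Y$ of four points is shattered, and let $c_{\mathbf w,y}$ be positive on all of it. Let $j$ be the largest phase in $Y$. If two phase-$j$ points of $Y$ have incomparable histories, let $P$ consist of two such points. Otherwise, let $P$ consist of the phase-$j$ point with the longest history.

Consider any $c_{\mathbf w',y'}$ that is positive on $P$. By $(*)$, all of $Y$ matches $\mathbf w'$. Moreover, $y'$ and $y$ have the same first $j$ digits, since both allow a point of $P$. Thus, if $z\in Y$ has phase $j'$, cell $i$ and count $r$, then $\lcp(i,y')\geq j'$, and
\[
c_{\mathbf w',y'}(z)=0\iff\lcp(i,y')\geq j'+a(r).
\]
The set of $y'$ satisfying the right-hand side is empty or consists of all words with a given prefix. Two such sets are nested or disjoint. So the concepts that are positive on $P$ cannot give all four labellings to two points of $Y\setminus P$, a contradiction.

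\emph{Littlestone dimension.} We describe an online learner. Call a point \emph{certified} if it matches every list of secrets that is matched by all positive points seen so far. Predict $0$ on uncertified points. Suppose an uncertified positive point of phase $j$ arrives. By $(*)$, the histories of the earlier positive points of that phase form a chain under the prefix order (possibly empty), and the new history is not a prefix of any of them. It therefore increases the greatest length in the chain, or breaks the chain. This happens at most $s+1$ times per phase.

A certified point is positive exactly when it is allowed by $y$. On these points, run the halving algorithm over the $4^t$ values of $y$, which makes at most $2t$ mistakes. The total is at most $t(s+1)+2t\leq4st$.

\emph{One cell.} Within cell $i$, predict $1$ exactly when the point is certified and an earlier positive point of the same phase had at least as large a count. Such a point is allowed, so all mistakes are on positive points.

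Consider a mistake in phase $j$ that does not increase the largest count among the positive points seen in that phase. The point must be uncertified. As above, the earlier histories form a chain and the new one is not a prefix of the longest. It cannot extend the longest either, because it ends in $i$ and would then have a larger count. Hence it breaks the chain, which happens at most once.

Positive points of phase $j$ exist only if $j\leq\lcp(i,y)$, and their counts lie between $1$ and $\gamma_j=4s\cdot2^{j-\lcp(i,y)}$. There are thus no mistakes in this phase if $\gamma_j<1$, and at most $\gamma_j+1\leq2\gamma_j$ otherwise. Finally, $\sum_{j\leq\lcp(i,y)}2\gamma_j\leq16s$.
\end{proof}

\paragraph*{The Ideal Oracle.}
We first define an oracle that is invalid with small probability. For the target $c_{\mathbf w,y}$, it keeps a phase $j$ and a history $\sigma$ with $|\sigma|<s$. Initially $j=0$ and $\sigma$ is empty. It treats a query $(x_i,h)$ as follows.
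\begin{enumerate}
\item If $j=t$ or $\lcp(i,y)<j$, answer canonically.
\item Otherwise, let $r$ be the number of occurrences of $i$ in the extended history $\sigma i$, and \emph{test} whether $\lcp(i,y)\geq j+a(r)$. If so, \emph{jump}: add $a(r)$ to $j$, empty $\sigma$, and treat the same query again from Step~1.
\item If the test fails, \emph{stall}. The \emph{candidates} are the points
\[
\big(j,\ \sigma i,\ (w_0,\dots,w_{j-1}),\ (\key_{w_j}(\sigma),u')\big),\qquad u'\in\F^{2^{s-|\sigma|-1}}.
\]
All are allowed by $y$, so exactly one is positive. If $h$ vanishes on all candidates, return the positive one. Otherwise, return the first candidate on which $h=1$. Then replace $\sigma$ by $\sigma i$. If now $|\sigma|=s$, add $1$ to $j$ and empty $\sigma$.
\end{enumerate}
An answer is invalid only if, in Step~3, the first candidate with $h=1$ is the positive one.

In Step~1, all positive points of cell $i$ have phase less than $j$. The target on that cell is then determined by $w_0,\dots,w_{j-1}$ and the first $j$ digits of $y$. This has two consequences. Until the oracle leaves phase $j$, the interaction depends on $w_j$ only through the shares in $\key_{w_j}(\sigma)$. Also, during phase $j$, the oracle uses the later digits of $y$ only in its tests.

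Call a period during which $j<t$ stays constant a \emph{stage}. A stage is \emph{full} if it ends with its $s$th stall rather than with a jump.

\begin{lemma}\label{lem:count}
Fix $\mathbf w$ and a deterministic querying strategy, and draw $y$ uniformly. The probability that the ideal oracle reaches $j=t$ with at most $t/4$ full stages is at most $2^{-t/2}$.
\end{lemma}
\begin{proof}
If a stage takes the phase from $j$ to $j'$, call the word $y_{j+1}\cdots y_{j'}$ its \emph{outcome}. This word has length $1$ for a full stage and length at least $3$ for a jump. Give weight $1/8$ to an outcome of length $1$, and weight $2^{-a}$ to one of length $a\geq3$.

We claim that the earlier outcomes determine the interaction up to the start of a stage, and that the possible outcomes of that stage have total weight at most $1$. Suppose inductively that the interaction so far is determined. The earlier outcomes also give the first $j$ digits of $y$. Until a test succeeds, the stage therefore follows a fixed course, with a fixed list of at most $s$ tests. Each test compares the next digits of $y$ with a fixed word; tests with $j+a(r)>t$ cannot succeed and may be ignored. A jump with a given outcome occurs at the first test of that word, and a full stage follows the fixed course to its end. So the new outcome determines the interaction up to the next stage.

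Suppose that cell $i$ appears $n_i\geq1$ times in the list of tests. It contributes at most one word of each length, and only lengths of at least $a(n_i)$. These words have total weight at most $2\cdot2^{-a(n_i)}<n_i/(2s)$. Since $\sum_in_i\leq s$, the possible jump outcomes weigh at most $1/2$. The four outcomes of length $1$ weigh $1/2$. This proves the claim.

Give a sequence of outcomes the product of their weights. By the claim, the possible sequences that reach $j=t$ have total weight at most $1$. One with $f\leq t/4$ full stages has weight $2^{-(t-f)}8^{-f}\geq2^{-3t/2}$, and it determines $y$. At most $2^{3t/2}$ of the $4^t$ values of $y$ can thus lead to such a sequence.
\end{proof}

We are now ready to prove Theorem~\ref{thm:stall}.

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Let $\C$ be the product of $g$ gadgets on disjoint sets of cells. The VC and Littlestone dimensions are subadditive under such products, so Lemma~\ref{lem:dims} gives the three dimension bounds. Let $D$ be uniform on the centres, and draw $(\mathbf w,y)$ uniformly and independently in each gadget.

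In the \emph{ideal run}, each gadget answers the queries to its cells with its own ideal oracle. (The learner may be taken to halt on an impossible transcript.) The \emph{real} oracle does the same, except that it answers canonically from the first moment at which an ideal answer would be invalid. It is a valid oracle for every target.

Consider the ideal run, one gadget and one phase $j$. Fix the sample, the learner's coins and all the target's parameters except this gadget's $w_j$. At the $k$th stall of phase $j$, the query is a function of the first $k-1$ shares. By Lemma~\ref{lem:key}(b), the positive candidate is then uniform among at least $p$ candidates, so the answer is invalid with probability at most $1/p$. Hence the two runs differ with probability at most $gst/p$.

Similarly, suppose that the ideal run halts while this gadget is in a state $(j,\sigma)$ with $j<t$. Let $i$ be the first cell with $\lcp(i,y)=j$. The candidates for $\sigma i$ are allowed, and the positive one is uniform given the earlier shares. The output is therefore correct on cell $i$ with conditional probability at most $1/p$.

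Finally, fix the sample, the coins, the other gadgets and $\mathbf w$. The learner and the other ideal oracles then form a deterministic strategy for this gadget, and Lemma~\ref{lem:count} applies. Each full stage contains $s$ stalls, and different stalls answer different queries. Combining the three bounds, in the real run we have
\[
\Pr(\text{output correct on the gadget})\leq\frac{gst+1}{p}+2^{-t/2}+\Pr(\text{at least $st/4$ queries to the gadget}).
\]
The first two terms on the right sum to at most $1/32+1/8=5/32$.

An output of risk at most $\epsilon$ errs on at most $\epsilon g4^t\leq g/4$ cells. The left-hand side, averaged over gadgets, is thus at least $\frac34(1-\delta)\geq21/32$. So the last probability averages at least $1/2$, and the expected number of queries is at least $gst/8$. The same bound then holds for some fixed target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
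Use separated cell systems. The classes in Lemma~\ref{lem:basic}(a), with $N=\lceil d/\epsilon\rceil$, and in Lemma~\ref{lem:basic}(b) then have $\LLit(\C)=1$ and $\VC(\C)\leq\Lit(\C)\leq d$. The first requires $\Omega(m^*)$ examples, and one of the two requires $\Omega(m^*)$ queries. If $\ell<24$, then $q^*=O(m^*)$ and we are done.

Otherwise, apply Theorem~\ref{thm:stall} with
\[
s=\Big\lfloor\frac{\ell}{24}\Big\rfloor,\qquad
t=\min\Big\{\Big\lfloor\log_4\frac1\epsilon\Big\rfloor-1,\Big\lfloor\frac L{4s}\Big\rfloor\Big\},\qquad
g=\min\Big\{\Big\lfloor\frac d3\Big\rfloor,\Big\lfloor\frac L{4st}\Big\rfloor\Big\}.
\]
We have $t\geq6$, $g\geq1$, $3g\leq d$, $16s\leq\ell$ and $4gst\leq L$. If both minima are attained by their first entries, then $gst=\Omega(d\ell\log(1/\epsilon))$. If not, then $gst\geq L/8$. The hardest of the three classes therefore requires $\Omega(q^*)$ queries.
\end{proof}

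\section{Optimal Bounds at Every Radius on the Hypercube}

Theorem~\ref{thm:main}(ii) allows the dimension to grow. In this section, we fix both $n$ and $\rho$. \citet[Remark~6]{gourdeau2022} observed that a large radius should make examples less important and counterexamples more so. The next theorem gives the worst-case size of both effects.

\begin{theorem}\label{thm:cube}
Let $1\leq\rho<n$, $1\leq d\leq2^{n/2}$ and $L\geq d$ be integers, and let $\epsilon,\delta\leq1/100$. In the worst case over classes on $\cube$ with $\VC(\C)\leq d$ and $\Lit(\C)\leq L$, the optimal sample complexity is
\[
\Theta\Big(\frac{\min\{d,2^{n-\rho}\}+\log(1/\delta)}{\epsilon}\Big).
\]
If also $\delta\geq100^{-d}$, the optimal query complexity is
\[
\Theta\Big(\min\Big\{\frac d\epsilon,2^{n-\rho}\Big\}+\min\Big\{L,\ d\rho\log\frac{en}\rho\Big\}\Big).
\]
One learner attains both bounds, and its query bound holds on every run.
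\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Lemmas~\ref{lem:wit} and~\ref{lem:hp}, a sample of the stated size $m$ suffices once we know $c$ on the union $W$ of the sample balls. Choose a minimal subfamily of these balls with union $W$, and let $m'$ be its size. Each of its members contains a point that lies in no other member. Theorem~\ref{thm:ajs} thus gives $m'\leq\min\{m,2^{n-\rho}\}$. By Lemma~\ref{lem:query}(a), $m'+\Lit(\C|_W)$ queries suffice.

Clearly $\Lit(\C|_W)\leq L$. Since $|W|\leq m'(en/\rho)^\rho$, the Sauer--Shelah lemma also gives
\[
\Lit(\C|_W)\leq\log\big|\C|_W\big|\leq d\log\big(e\max\{1,|W|/d\}\big)
\leq d\log e+d\rho\log\frac{en}{\rho}+d\log\Big(1+\frac{m'}d\Big).
\]
The right-hand side is $O(m'+d\rho\log(en/\rho))$. Finally, $m=O(d/\epsilon)$ when $\delta\geq100^{-d}$.

\emph{Lower bounds.} For $\rho\leq b<n$ and $u\in\{0,1\}^{n-b}$, take the centre $(u,0^b)$ and the cell of all points $(u,v)$ such that $v$ has weight $\rho$. Such a point is at distance greater than $\rho$ from every other centre. We thus have a system of $2^{n-b}$ cells of size $\binom b\rho$. With $b=\rho$, Lemma~\ref{lem:basic}(a) gives the sample bound and the first term of the query bound.

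For the second term, we may assume that $n$ exceeds a suitable constant, since otherwise the term is $O(1)$. If $\rho<n/4$, take $b=\lfloor n/2\rfloor\geq2\rho$. There are then at least $d$ cells of size at least $2^{r_0}$, where $r_0=\lfloor\rho\log(b/\rho)\rfloor$. If $\rho\geq n/4$, take the single cell $B_\rho(x)\setminus\{x\}$ and put $r_0=\lfloor n/4\rfloor$. As $H(1/4)>3/4$, this cell has at least $2^{3n/4}\geq d2^{r_0}$ points. In both cases $r_0\geq1$ and $r_0=\Omega(\rho\log(en/\rho))$. Lemma~\ref{lem:basic}(c) with $r=\min\{r_0,\lfloor L/d\rfloor\}$ completes the proof.
\end{proof}

\begin{remark}
The upper bounds do not use $d\leq2^{n/2}$. For halfspaces on $\cube$ with arbitrary weights, the proof gives $m=O((n+\log(1/\delta))/\epsilon)$ examples and $O(m+n\rho\log(en/\rho))$ queries. The Winnow-based learner of \citet{gourdeau2022} uses $O(mw^2\log n)$ queries for its sample size $m$ and integer weights of total magnitude $w$, though it has the advantage of efficient updates.
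\end{remark}

\section{Conclusion}

We have determined, up to universal constants, the worst-case sample and query complexity of robust learning with local equivalence queries. Examples are needed at the same rate as in standard PAC learning. Beyond a constant number of queries per example, the cost is the smaller of the Littlestone dimension and $d\ell\log(1/\epsilon)$. Three questions remain open.
\begin{enumerate}
\item The oracle in Theorem~\ref{thm:stall} remembers the earlier queries. Is the factor $\log(1/\epsilon)$ still necessary if the counterexample depends only on the target and the current query?
\item Is that factor necessary in VC dimension one or two?
\item For which classes can both optimal bounds be attained in polynomial time?
\end{enumerate}

\appendix

\section{Useful Results}

\subsection{Complexity Measures and PAC Bounds}

The Littlestone dimension $\Lit(\C)$ equals the best mistake bound of a deterministic online learner for $\C$, and the SOA attains it \citep{littlestone1988}. It satisfies $\VC(\C)\leq\Lit(\C)\leq\log|\C|$. We write $\binom{k}{\leq M}=\sum_{i\leq M}\binom ki$, and use the estimate $\binom{k}{\leq\gamma k}\leq2^{H(\gamma)k}$ for $\gamma\leq1/2$. The Sauer--Shelah lemma states that a class of VC dimension at most $d$ has at most $\binom{k}{\leq d}\leq(ek/d)^d$ restrictions to a set of $k\geq d$ points.

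\begin{theorem}[\citealp{blumer1989,ehrenfeucht1989}]\label{thm:pac}
Suppose that $\C$ contains two concepts that agree at some point and differ at another. For $\epsilon,\delta\leq1/100$, standard PAC learning of $\C$ requires $\Omega((\VC(\C)+\log(1/\delta))/\epsilon)$ examples, even for randomized and improper learners.
\end{theorem}

\subsection{Hamming Balls}

\begin{theorem}[Theorem 1.5 in \citealp{alon2024}, in complemented form]\label{thm:ajs}
Let $0\leq\rho<n$ be an integer. If $x_1,\dots,x_k,z_1,\dots,z_k\in\cube$ satisfy $z_i\in B_\rho(x_j)$ exactly when $i=j$, then $k\leq2^{n-\rho}$.
\end{theorem}

The original statement bounds by $2^{\tau+1}$ the number of pairs $(a_i,b_i)$ with $\mathrm{dist}(a_i,b_i)\geq\tau+1$ and $\mathrm{dist}(a_i,b_j)\leq\tau$ for $i\neq j$. To obtain the form above, let $a_i$ be the bitwise complement of $x_i$, let $b_i=z_i$, and let $\tau=n-\rho-1$.

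\subsection{Disambiguating Partial Functions}

A family of partial functions shatters a set if every $\{0,1\}$-labelling of the set is the restriction of a member that is defined on all of it. The argument below is from \citet{alon2021}.

\begin{lemma}\label{lem:disamb}
Let $P$ be a nonempty family of partial functions from $[k]$ to $\{0,1\}$ that shatters no set of more than $d$ elements, and let $M=\log\binom{k}{\leq d}$. There is a set of at most $\binom{k}{\leq M}$ total functions that contains an extension of every member of $P$.
\end{lemma}
\begin{proof}
Let $\mathrm{sh}(Q)$ be the number of sets shattered by $Q$, with $\mathrm{sh}(\emptyset)=0$. Let $Q_{i,b}$ consist of the members of $Q$ that take the value $b$ at $i$. A set shattered by $Q_{i,0}$ or $Q_{i,1}$ omits $i$ and is shattered by $Q$. If it is shattered by both, then $Q$ also shatters its union with $\{i\}$. Hence $\mathrm{sh}(Q)\geq\mathrm{sh}(Q_{i,0})+\mathrm{sh}(Q_{i,1})$.

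Given $f\in P$, start with $Q=P$ and scan $i=1,\dots,k$. Let $b$ maximize $\mathrm{sh}(Q_{i,b})$, with ties resolved to $0$. If $f(i)=1-b$, mark $i$, output $1-b$ and replace $Q$ by $Q_{i,1-b}$. Otherwise, output $b$ and leave $Q$ unchanged. The output extends $f$ and is determined by the set of marks. Each mark at least halves $\mathrm{sh}(Q)$, which starts at no more than $2^M$ and stays positive because $f\in Q$. There are therefore at most $M$ marks.
\end{proof}

\end{document}
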